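# Maximum-Variance Trinary-Projection Trees on Smooth Manifold Patches: A Depth Lower Bound That Is Tight for Median Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**—A principal trinary-projection (TP) tree cuts each cell along the direction of largest variance among those with weights in $\{-1,0,1\}$. Wang et al. left open whether it adapts to low-dimensional manifolds. We show that it does not, in the sense that the depth needed to reduce the quantization error by a constant factor can grow with the ambient dimension $d$. We also determine the order of this growth. Suppose that directions have at most $s$ nonzero weights and that the data lie on a $k$-dimensional patch with $\beta$ bounded derivatives, where $k$ and $\beta$ are fixed. With median cuts, the worst-case depth needed to reach a fixed small error is

$$\Theta\big((d/s+\log d)^{k/(k+2\beta)}\big).$$

The lower bound holds on a nearly flat patch and for every choice of partition values. The case $s=1$ is the maximum-variance KD tree. We further consider forests that cut at the mean along the $s$ axes of largest variance. There are $n$ points and $n$ queries on a smooth curve in dimension $O(s\log^{2\beta+1}n)$ for which priority search must access $\Omega(n/\log n)$ points to answer half of the queries, whatever the number of trees.

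**Index Terms**—Nearest neighbor search, trinary-projection trees, KD trees, intrinsic dimension, lower bounds.

## 1 Introduction

Partition trees support nearest neighbor (NN) search by placing nearby points in the same cell. Descriptors often have many coordinates but few degrees of freedom, so one would like the cells to shrink at a rate set by the latter. A tree is said to *adapt* to intrinsic dimension when the number of levels needed to shrink its cells by a constant factor is bounded independently of the ambient dimension [2], [3].

The TP tree of Wang et al. [1] lies between the KD tree and the PCA tree. Its directions are signed sums of coordinate axes, chosen to maximize variance, so branching requires only additions and subtractions. Section 5.4 of [1] notes that PCA trees adapt and KD trees do not, and leaves the question open for TP trees. Table 1 summarizes our answer.

**TABLE 1.** Worst-case depth at which a median tree reaches a fixed small quantization error on a $k$-dimensional patch with $\beta$ bounded derivatives. Constants depend on $k$, $\beta$ and the target error.

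| Variance is maximized over | Depth | Curves with $\beta=2$ |
|---|---|---|
| coordinate axes (KD tree) | $\Theta(d^{k/(k+2\beta)})$ | $\Theta(d^{1/5})$ |
| trinary directions with at most $s\le d/\log d$ axes | $\Theta((d/s)^{k/(k+2\beta)})$ | $\Theta((d/s)^{1/5})$ |
| all trinary directions | $\Theta((\log d)^{k/(k+2\beta)})$ | $\Theta((\log d)^{1/5})$ |
| all directions (PCA tree) | $O(1)$ | $O(1)$ |

### 1.1 Related Work

#### 1.1.1 Adaptation to Intrinsic Dimension

Dasgupta and Freund [2] proved that random projection trees adapt. They also gave a set on which axis-parallel trees need $d$ levels to halve the diameter. That set has Assouad dimension of order $\log d$, and it is not a smooth manifold. Verma, Kpotufe and Dasgupta [3] proved that versions of the PCA and 2-means trees adapt to local covariance dimension, and left this question open for axis-parallel rules. Vempala [4] proved adaptation for randomly oriented KD trees. We know of no earlier matching bounds on the dependence on $d$ for smooth data of fixed dimension, even for the maximum-variance KD tree.

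#### 1.1.2 Hard Instances for Search

Dasgupta and Sinha [5] mislead coordinate cuts by giving each point one large coordinate and noise in the others. Our constructions use a related mechanism, subject to a smoothness constraint. Indyk and Xu [6] give an instance on which variance-based KD trees supply a poor entry point for graph search. Bazzani and Dasgupta [7] prove that round-robin KD trees fail on full-dimensional distributions when $d$ is polylogarithmic in $n$. They list distributions of low intrinsic dimension as an open case.

#### 1.1.3 Others

Bhaskara et al. [8] observed that rounding the top eigenvector of a positive semidefinite matrix to a trinary vector loses a polylogarithmic factor. Our Lemma 1 is a form of the standard comparison between the $\ell_2$ and weak-$\ell_2$ norms. Disjoint bumps on a grid are a standard device in nonparametric lower bounds [9]. Volumes of thickened convex bodies have been used as potentials in contextual search [10]. We also use a polynomial inequality of Brudnyi and Ganzburg [11].

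### 1.2 Our Approach

For the lower bound, we spread the manifold coordinates over many axes so that every admissible trinary direction sees little of their variance. We then add small bumps in separate *decoy* coordinates. Each decoy has enough variance to be selected, but cutting along it reveals almost nothing about position on the manifold. The tree uses at most one new decoy per level. A variant gives the lower bound for priority search.

For the upper bound, we show that smoothness limits the number of such cuts. In any median tree, the expected number of cuts of variance at least $\sigma^2$ on a random path is $O(\sigma^{-2k/(k+2\beta)})$. This holds for arbitrary directions and arbitrary distributions on the patch, and it matches the construction with no logarithmic loss.

The proofs are in the supplemental material at the end of this paper.

## 2 Definition

### 2.1 Partition Tree

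Each node carries a probability distribution on $\mathbb R^d$, and the root carries the data distribution. A node chooses a direction $\mathbf w\ne0$ and a partition value $b$. Mass with $\mathbf w^T\mathbf x<b$ goes left, mass with $\mathbf w^T\mathbf x>b$ goes right, and mass on the hyperplane may be divided in any way. The distributions of the children are then normalized.

In a *median tree*, each child receives exactly half of the mass. This includes splitting a sorted list whose length is a power of two. Below a single point we continue by halving its mass.

A *random path* starts at the root and enters each child with probability equal to its share of the mass. The *quantization error* $E_t$ is the expected trace of the covariance matrix at depth $t$ of this path. It equals the mean squared distance of a point from the mean of its cell, and it does not increase with $t$.

### 2.2 Direction Rules

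For $1\le s\le d$, let $\mathcal T_s$ be the set of nonzero vectors in $\{-1,0,1\}^d$ with at most $s$ nonzero entries. At a given node, write

$$h(\mathbf w)=\operatorname{Var}[\mathbf w^T\mathbf x]/\|\mathbf w\|_2^2 .$$

A *principal $s$-sparse TP tree* always chooses a maximizer of $h$ over $\mathcal T_s$. The case $s=d$ is the principal TP tree of [1].

A *leading-axis tree* may choose any nonzero trinary direction supported on the $s$ coordinates of largest variance at the node. This covers the deterministic and randomized enumeration schemes of [1], with $s$ equal to their number of dominant axes. It also covers randomized KD trees [12] that choose among the leading axes, when variances are computed exactly and the data are not rotated.

### 2.3 Smooth Patch

Fix integers $k,\beta\ge1$, and let $I=[-\frac12,\frac12]^k$. A *$(k,\beta)$-patch* is a $C^\beta$ map $\varphi:I\to\mathbb R^d$ whose partial derivatives of orders $1,\dots,\beta$ all have Euclidean norm at most $2$. A distribution on the patch is the image of any probability distribution on $I$.

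### 2.4 Variance Loss

The loss caused by restricting directions to $\mathcal T_s$ is measured by

$$D=\sum_{m=1}^d\frac1{\min(m,s)}=\Theta(d/s+\log d).$$

**Lemma 1.**

*(a) If the covariance matrix has largest eigenvalue $\lambda_1$, then some $\mathbf w\in\mathcal T_s$ has $h(\mathbf w)\ge\lambda_1/D$.*

*(b) If $d\ge2k$, there is a matrix $V$ with at most $d/2$ rows and $k$ orthonormal, disjointly supported columns such that*

$$(\mathbf w^TV\mathbf u)^2\le\frac{4k^2}{D}\|\mathbf w\|_2^2$$

*for all $\mathbf u\in I$ and all trinary $\mathbf w$ with at most $s$ nonzero entries.*

## 3 Construction

### 3.1 A Hard Patch for the Principal TP Tree

Fix $\eta\in(0,1)$ and put $\theta=\eta/12$. Let $L$ be a multiple of $4$, and put $J=L^k/4$. Divide $I$ into $L^k$ equal cubes. They form $2J$ pairs $\{Q,-Q\}$, which we label bijectively by $\pm1,\dots,\pm J$. For $\mathbf u\in I$, let $\chi(\mathbf u)$ be the label of its cube. Let $\mathbf z(\mathbf u)\in I$ be $L$ times its offset from the center of that cube.

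Choose an even $C^\infty$ function $g:I\to[0,1]$ that vanishes near the boundary and equals $1$ on a set of volume at least $1-\theta$. For $1\le j\le J$, define

$$G_j=g(\mathbf z)\big(\mathbb 1[\chi=j]-\mathbb 1[\chi=-j]\big),\qquad f_j=\delta a_jG_j+\xi\,3^{-j}\cos(2\pi z_1),$$

where $a_j=\sqrt{2-j/J}$ and $\delta=c_1L^{-\beta}$. The constant $c_1\le1$ depends only on $k,\beta,\eta$. We choose it so that the vector $(\delta a_jG_j)_j$ and its derivatives up to order $\beta$ have norm at most $\theta/2$. This is possible because the $G_j$ have disjoint supports. The small number $\xi>0$ serves only to remove ties, and is fixed in the proof.

Let $L$ be the largest multiple of $4$ with $L^{k+2\beta}\le c_1^2\theta D/(2k^2)$. For large $D$ we then have

$$\frac{\delta^2\theta}{J}\ge\frac{8k^2}{D},\qquad J=\Theta\big(D^{k/(k+2\beta)}\big),\qquad J\le d/2. \tag{1}$$

Pad the matrix of Lemma 1(b) with zero rows until it has $d-J$ rows, and set

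$$\varphi(\mathbf u)=\big(V\mathbf u,\ \mathbf f(\mathbf u)\big),\qquad \mathbf f=(f_1,\dots,f_J).$$

We call the first $d-J$ coordinates the *body* and the others the *decoys*.

**Theorem 1.** *For all $k,\beta\ge1$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $d$ and all $1\le s\le d$. For a suitable $\xi$, the map $\varphi$ is a $C^\infty$ $(k,\beta)$-patch, and $\mathbf f$ and its derivatives up to order $\beta$ have norm at most $\eta$. When $\mathbf u$ is uniform on $I$, every principal $s$-sparse TP tree, with any partition values, satisfies*

$$E_t\ge(1-\eta)E_0\ge(1-\eta)k/12\qquad\text{for all }t\le c\,D^{k/(k+2\beta)}.$$

The theorem assumes exact maximization of the variance. Solving the direction problem more accurately, or learning the partition values, therefore cannot remove the dependence on $d$.

### 3.2 A Hard Curve for Multiple Randomized Trees

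The experiments in [1] use several leading-axis trees, the mean as the partition value, and priority search. We take one point per leaf, and the search runs as follows. All roots enter a shared queue with key $0$. The search removes a node of smallest key, follows the query down to a leaf, and accesses the point there. Each sibling passed on the way enters the queue. Its key is the removed key plus the squared distance from the query to the hyperplane at its parent. Equal keys are ordered by a fixed order of the nodes. After $B$ accesses, the closest accessed point is returned.

To mislead this procedure we repeat each decoy in $s$ coordinates. All leading axes then carry nearly the same information, and the different trees of a forest end up isolating the same groups of points.

**Theorem 2.** *For every $\beta\ge1$ there is $C$ with the following property. Let $q,s\ge1$ be integers, let $n=20q2^q$ and $d\ge Csq^{2\beta+1}$, and fix any approximation factor $A\ge1$. There are a $C^\infty$ $(1,\beta)$-patch in $\mathbb R^d$, and $n$ data points and $n$ queries on it, such that in every forest of leading-axis trees with mean partition values, priority search with $B$ accesses returns an $A$-approximate NN for at most*

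$$n/10+20qB$$

*of the queries. In particular, answering half of them requires $B=\Omega(n/\log n)$.*

## 4 Analysis

### 4.1 Number of High-Variance Cuts

The construction fits about $\rho^{-k}$ bumps of width $\rho$ and height $\rho^\beta$ on the patch. Each has variance about $\rho^{k+2\beta}$. A worse instance might conceivably reuse one region many times, combine many scales, or concentrate its mass on a thin set. For median trees, none of these gains more than a constant factor.

**Theorem 3.** *Consider any distribution on a $(k,\beta)$-patch and any median tree, with arbitrary directions. For $0<\sigma\le1$, the expected number of nodes on a random path whose direction satisfies $h(\mathbf w)\ge\sigma^2$ is at most $C\sigma^{-2k/(k+2\beta)}$, where $C$ depends only on $k$ and $\beta$.*

### 4.2 Depth

A cell with large error has a large top eigenvalue, and Lemma 1(a) then forces a cut of variance $\Omega(1/D)$. Theorem 3 bounds how long this can continue.

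**Corollary 1.** *Fix $k,\beta$ and $0<\varepsilon\le1/25$.*

*(a) Let $K\ge1$. If every direction of a median tree satisfies $h(\mathbf w)\ge\lambda_1/K$ at its node, then for every distribution on a $(k,\beta)$-patch the tree reaches $E_t\le\varepsilon$ at depth $t=O(K^{k/(k+2\beta)})$.*

*(b) For principal $s$-sparse TP trees with median cuts, the worst-case depth needed to reach $E_t\le\varepsilon$ is $\Theta(D^{k/(k+2\beta)})$ as $d\to\infty$, uniformly in $s$.*

Taking $K=1$ gives the last row of Table 1. Part (b) shows that using more axes improves the worst-case order until $s$ reaches about $d/\log d$, and no further.

## 5 Discussion

### 5.1 Covariance Dimension

In Theorem 1 the map $\mathbf f$ is $\sqrt k\eta$-Lipschitz. Under every distribution on $I$, therefore, $\operatorname{tr}\operatorname{Cov}(\mathbf f)\le k\eta^2\operatorname{tr}\operatorname{Cov}(\mathbf u)$. In every cell, the top $k$ eigenvalues thus carry at least a $1-k\eta^2$ fraction of the variance. Hence principal TP trees and maximum-variance KD trees also fail to adapt to the local covariance dimension of [2], [3].

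### 5.2 Weights vs. Selection Criterion

The patch of Theorem 1 has good axis-parallel trees. Choose one body coordinate from the support of each column of $V$, and cycle through these $k$ coordinates with median cuts. After $jk$ levels, the cells are images of cubes of side $2^{-j}$. The failure on this patch is thus due to selecting directions by their variance.

### 5.3 Orthogonal TP Tree

Theorem 1 also holds when the maximization is restricted to directions parallel or orthogonal to all ancestor directions, as in Section 5.3 of [1]. The one extra step is given at the end of Section B.

### 5.4 Limitations

The upper bound is proved only for median cuts, and we do not claim that the exponent is tight for mean cuts. We fix the target error and let $d$ grow, so we do not determine the rate at which $E_t$ tends to zero for fixed $d$. The hard instances depend on the coordinate system and do not cover preprocessing by PCA or a random rotation. The constants are not optimized, and the bounds make no prediction for the 128- and 384-dimensional data sets of [1].

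## 6 Conclusion

Principal TP trees do not adapt to smooth low-dimensional data independently of the ambient dimension. With median cuts, their worst-case depth for a fixed small error has order $(d/s+\log d)^{k/(k+2\beta)}$. A constant number of axes gives the same order as a maximum-variance KD tree. Unrestricted trinary directions replace $d$ by $\log d$, but still do not match the PCA tree.

## Supplemental Material

### A. Proof of Lemma 1

(a) Let $\mathbf v$ be a unit top eigenvector, with coordinates ordered so that $|v_1|\ge\dots\ge|v_d|$. Put

$$\tau=\max_{m\le s}\frac{(|v_1|+\dots+|v_m|)^2}{m}.$$

Then $v_m^2\le\tau/\min(m,s)$ for every $m$, and summing gives $1\le\tau D$. Let $\mathbf w$ be the sign vector of the maximizing prefix. The covariance matrix dominates $\lambda_1\mathbf v\mathbf v^T$, so $h(\mathbf w)\ge\lambda_1\tau$.

(b) Let $d'=\lfloor d/(2k)\rfloor\ge d/(4k)$ and $D'=\sum_{m\le d'}1/\min(m,s)$. The summands are nonincreasing, so $D'\ge D/(4k)$. Take the columns of $V$ to be disjointly supported copies of the unit vector with entries $(D'\min(m,s))^{-1/2}$, $m\le d'$.

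Any $a\le s$ of these entries sum to at most $2\sqrt{a/D'}$. Hence $\|V^T\mathbf w\|_2^2\le4\|\mathbf w\|_2^2/D'\le16k\|\mathbf w\|_2^2/D$. The claim follows from $\|\mathbf u\|_2^2\le k/4$. ∎

### B. Proof of Theorem 1

We identify cells with subsets of $I$ and ignore null sets. For small $\xi$, the vector $\mathbf f$ and its derivatives up to order $\beta$ have norm at most $\theta$. This gives the smoothness claims.

*Removing ties.* Let $\mathbf w$ be a trinary direction supported on the decoys. Its projection has the form $F+\xi c_{\mathbf w}\cos(2\pi z_1)$, where $F$ does not depend on $\xi$ and $c_{\mathbf w}=\sum_jw_j3^{-j}\ne0$. Level sets for two different values of $\xi$ meet in a null set, since the cosine is constant on their intersection. So only countably many $\xi$ give a level set of positive volume. We avoid these values for all such $\mathbf w$.

*Blind cells.* Put $T=\lfloor\theta J\rfloor$. Call a cell $X$ at depth $t\le T$ *blind* if all its ancestors used directions supported on decoys $1,\dots,t$. A blind cell has two properties.

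1. It satisfies $X=-X$, because every decoy is an even function of $\mathbf u$.
2. On the cubes with $|\chi|>t$, membership in $X$ depends only on $\mathbf z$, because the first $t$ decoys depend only on $\mathbf z$ there.

By the second property, each $G_j$ with $j>t$ has mean zero on $X$. Moreover,

$$\gamma(X)=\frac1{\operatorname{vol}X}\int_XG_j^2$$

is the same for all $j>t$. Call a blind cell *rich* if $\gamma(X)\ge\theta/J$.

*The children of a rich cell at depth $t<T$ are blind.* Let $h_0$ be the normalized variance on $X$ computed without the cosine terms. The body coordinates are odd functions, so they are uncorrelated with every $G_j$. For $j>t$, the function $G_j$ is also uncorrelated with every other $G_i$, since it has mean zero and their supports are disjoint.

Split $\mathbf w\in\mathcal T_s$ into its body part, its part on decoys $1,\dots,t+1$, and its single entries on later decoys. Then $h_0(\mathbf w)$ is the average of $h_0$ over the nonzero parts, weighted by their support sizes.

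Let $H$ be the maximum of $h_0$ over directions in $\mathcal T_s$ supported on decoys $1,\dots,t+1$. By (1),

$$H\ge\delta^2a_{t+1}^2\gamma(X)\ge8k^2/D .$$

By Lemma 1(b), a body part has value at most $4k^2/D$. A decoy $j>t+1$ has value $\delta^2a_j^2\gamma(X)\le H-\delta^2\theta/J^2$. Both are at most $H-\Delta$, where $\Delta=4k^2/(DJ)$. So every $\mathbf w$ with a nonzero entry outside decoys $1,\dots,t+1$ has

$$h_0(\mathbf w)\le H-\Delta/d .$$

The cosine terms change a normalized projection by at most $\xi$ at each point, so $|\sqrt h-\sqrt{h_0}|\le\xi$ on every cell. Also, $h_0$ is bounded uniformly over cells, and $\Delta$ does not depend on $\xi$. One sufficiently small $\xi$ therefore ensures that no such $\mathbf w$ maximizes $h$ in any rich cell. This proves the claim.

*Most points stay in blind cells.* On each path, mark the first cell of depth less than $T$ that is not rich, if there is one. The marked cells are blind and disjoint. Each marked cell $X$ satisfies

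$$\int_X\sum_{j>T}G_j^2\le J\gamma(X)\operatorname{vol}X\le\theta\operatorname{vol}X .$$

The integrand equals $1$ outside a set of volume at most $\theta+T/J\le2\theta$. So the marked cells have total volume at most $3\theta$. Every other point lies in a blind cell at depth $T$.

In a blind cell, $\mathbf u$ has mean zero. Since $V$ is an isometry, the cell contributes at least $\int_X\|\mathbf u\|_2^2$ to $E_T$. Therefore

$$E_T\ge\frac k{12}-3\theta\cdot\frac k4=(1-9\theta)\frac k{12},\qquad\frac k{12}\le E_0\le\frac k{12}+\theta^2 .$$

As $\theta\le1/12$, this gives $E_T\ge(1-10\theta)E_0\ge(1-\eta)E_0$. The theorem follows from (1) and the monotonicity of $E_t$. ∎

*The orthogonal variant.* In a blind cell at depth $t$, the axis of decoy $t+1$ is orthogonal to all ancestor directions, so it is admissible. An admissible direction with an entry outside decoys $1,\dots,t+1$ is parallel to no ancestor direction, so it is orthogonal to all of them. Its part on decoys $1,\dots,t+1$ is then orthogonal to them too. The proof therefore applies with $H$ taken over admissible directions.

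### C. Proof of Theorem 2

*The instance.* Put $J=10q$ and $m=2^q$. Divide $[-\frac12,\frac12]$ into $2J$ equal intervals, labeled $(j,+)$ and $(j,-)$ for $1\le j\le J$. Fix a smooth bump that equals $1$ on the middle half of an interval and vanishes near its ends. Let $G_j$ be this bump on $(j,+)$, its negative on $(j,-)$, and zero elsewhere.

In the interior of the middle half of each interval, place $m$ data parameters, with indices $1,\dots,m$. Next to each data parameter $u$, place a query parameter $u+\tau$ in the same middle half. Choose $\tau>0$ so small that every other data parameter is more than $2A\tau$ away from the query parameter. Let $\nu$ be a smooth function that equals $i$ at every data parameter of index $i$ and vanishes at every query parameter.

The curve has $J$ *groups* of $s$ decoys,

$$f_{j,l}=\frac{\delta a_jb_l}{\sqrt s}\,G_j+\xi\,3^{-l}\nu\qquad(1\le j\le J,\ 1\le l\le s).$$

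Here $a_j^2=e^{-3j/J}$, $b_l=1+\zeta3^{-l}$ and $\delta=c_\beta J^{-\beta}$. Each of the other $d-Js$ coordinates equals $u/\sqrt{d-Js}$. We take $c_\beta$ small, then $\zeta>0$ sufficiently small, and finally $\xi>0$ sufficiently small.

The curve is then a $(1,\beta)$-patch, and distances on it are between one and two times the parameter distances. So the only $A$-approximate NN of a query is the data point next to it. For every nonzero trinary $\mathbf w\in\mathbb R^s$,

$$\sum_lw_l3^{-l}\ne0\qquad\text{and}\qquad\sum_lw_lb_l\ne0. \tag{2}$$

The second sum is an integer plus a nonzero number of absolute value less than $1$.

If $C$ is large, every body coordinate has variance at most

$$\frac1{4(d-Js)}<\frac{e^{-3}\delta^2}{2sJ} \tag{3}$$

in every node.

*The shape of each tree.* A *stage-$t$ node* consists of all data points that lie in intervals $(j,\pm)$ with $j>t$ and whose indices belong to one dyadic block of length $\ell=m/2^t$. The root has stage $0$. Consider a node of stage $t<q$, and put $p=1/(J-t)\le2/J$. We compute variances at $\zeta=\xi=0$. The finitely many strict comparisons below persist for small $\zeta$ and $\xi$.

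Each coordinate of a group $j>t$ has variance $\delta^2a_j^2p/s$, and earlier groups have variance zero. By (3), the leading axes are exactly group $t+1$. For any direction on that group, the mean of the bump term is zero, and the mean of $\nu$ is the midpoint of the index block. By (2), the cut sends the points of $(t+1,+)$ and $(t+1,-)$ to opposite children. It divides all other points according to the two halves of the block.

Each child has $(J-t)\ell$ points. Of these, $\ell$ lie in a single interval $(t+1,\pm)$. In the child, a coordinate of group $t+1$ has variance $\delta^2a_{t+1}^2p(1-p)/s$, and a coordinate of a later group has variance $\delta^2a_j^2p/s$. Since $J\ge10$,

$$1-p\ge1-2/J>e^{-3/J}.$$

Together with (3), this shows that the leading axes are again group $t+1$. Up to terms of order $\xi$, those $\ell$ points have a common projection $y\ne0$, all others have projection $0$, and the mean is $py$. The cut therefore puts the $\ell$ points in a node of their own, which we call a *side node*. The other child has stage $t+1$.

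By induction, the top of every tree ends in side nodes and stage-$q$ nodes, and its cuts use only groups $1,\dots,q$. Call the stage-$q$ nodes *buckets*. Each has at most $2J$ points.

*The search.* Exactly $n/10$ queries lie in intervals with $j\le q$. Every other query is zero in all coordinates of groups $1,\dots,q$, and in every tree its NN lies in a bucket.

Call a node *upper* if it is not a proper descendant of a side node or a bucket. All these other queries assign the same keys to upper nodes and make the same moves between them. Removing a non-upper node from the queue inserts only non-upper nodes. So all these queries enter the buckets of the forest in one common order.

Entering a bucket causes an access. Thus $B$ accesses reach at most the first $B$ buckets in this order, which contain the NNs of at most $2JB=20qB$ queries. ∎

### D. Proof of Theorem 3

In this section, $c$, $C$ and implied constants depend only on $k$ and $\beta$. We divide $\varphi$ by $2k$, which changes $\sigma$ by a constant factor. The patch then has diameter at most $1$. We regard the node distributions as distributions on $I$.

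At step $t$ of a random path, let $\mu_t$ be the node distribution. Scale the direction to unit length, and put

$$y_t(\mathbf u)=\mathbf w_t^T\varphi(\mathbf u)-b_t .$$

Since $b_t$ is a median, $|y_t|\le1$ on $I$. The derivatives of $y_t$ up to order $\beta$ are also bounded by $1$. Let $\omega_t\in\{-1,1\}$ indicate the child taken. Given the past, this is a fair random sign. The sets

$$S_t=\{\mathbf u\in I:\ \omega_iy_i(\mathbf u)\ge0\text{ for all }i<t\}$$

are compact and decreasing, and $\mu_t(S_t)=1$.

We use three facts about a cube $P\subseteq I$ of side $a$.

- **(F1)** The Taylor polynomial of $y_t$ of degree $\beta-1$ at the center of $P$ approximates $y_t$ on $P$ within $Ca^\beta$. Its gradient approximates $\nabla y_t$ within $Ca^{\beta-1}$.
- **(F2)** A polynomial $p$ of degree less than $\beta$ satisfies $\sup_P\|\nabla p\|\le C\sup_P|p|/a$. After $P$ is rescaled to $[-1,1]^k$, its coefficients have $\ell_1$ norm at most $C\sup_P|p|$. Both statements follow from the equivalence of norms in finite dimension.
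- **(F3)** A polynomial $p$ of degree at most $\beta$ satisfies $\sup_P|p|\le(4k\operatorname{vol}P/\operatorname{vol}U)^\beta\sup_U|p|$ for every $U\subseteq P$ of positive volume [11].

The first lemma counts cuts that send whole pieces of $I$ to one side.

**Lemma 2.** *Fix a partition of $I$ into $M$ pieces, and let $0<\alpha<1$ and $p>0$. Count the steps at which the pieces where $y_t$ has a constant nonzero sign have total $\mu_t$-mass at least $p$. The expected count is at most $M^{1-\alpha}p^{-\alpha}/(1-2^{\alpha-1})$.*

*Proof.* Let $\Phi_t=\sum_U\mu_t(U)^\alpha$, summed over the pieces. Then $\Phi_0\le M^{1-\alpha}$. Each $\mu_t(U)$ is a martingale, so by concavity no term increases in conditional expectation.

If $y_t$ has a constant nonzero sign on $U$, then $\mu_{t+1}(U)$ is $0$ or $2\mu_t(U)$ with equal probability. The expectation of that term is multiplied by $2^{\alpha-1}$. Since $x^\alpha$ is subadditive, a counted step decreases $\Phi_t$ by at least $(1-2^{\alpha-1})p^\alpha$ in conditional expectation. The result follows from $\Phi_t\ge0$. ∎

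The second lemma limits how often one small cube can be reused.

**Lemma 3.** *There is $\kappa=\kappa(k,\beta)>0$ with the following property. Let $r>0$ and $B\ge1$, and let $R\subseteq I$ be a cube of side $a$ with $a^\beta\le\kappa r$. Say that step $t$ hits $R$ if $|y_t|\le Br$ on $R$ and $|y_t|\ge r$ at some point of $S_t\cap R$. Starting from any node, the expected number of hits is at most $C\log(2B)$.*

*Proof.* Rescale $R$ to $[-1,1]^k$, and let $\psi:R\to[-1,1]^m$ list the $m$ monomials of degree less than $\beta$. Put $\zeta=r/(5m)$. For small enough $\kappa$, (F1) gives a linear form $\ell_t$ on $\mathbb R^m$ with $|y_t-\ell_t\circ\psi|\le\zeta/2$ on $R$. At a hit, (F2) bounds the $\ell_1$ norm of its coefficients by $CBr$. So there is $\tau=c/B\le1$ such that $|\ell_t|\le\zeta/2$ on $[-\tau,\tau]^m$ at every hit.

We maintain a convex set $K_t$, starting with $[-2,2]^m$. At a hit, we set

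$$K_{t+1}=K_t\cap\{\omega_t\ell_t\ge-\zeta\}.$$

At other steps it is unchanged. By induction, $K_t$ contains $\psi(\mathbf u)+[-\tau,\tau]^m$ for every $\mathbf u\in S_t\cap R$.

At a hit, $K_t$ contains a point $\mathbf x^*$ with $|\ell_t(\mathbf x^*)|\ge r-\zeta/2>4m\zeta$. Let

$$W=K_t\cap\{|\ell_t|\le\zeta\},\qquad W'=\Big(1-\frac1{2m}\Big)W+\frac1{2m}\mathbf x^*.$$

The set $W'$ lies in $K_t$ by convexity. It is disjoint from $W$, because $|\ell_t|>\zeta$ on it. Its volume is at least $\frac12\operatorname{vol}W$. Hence $\operatorname{vol}W\le\frac23\operatorname{vol}K_t$. The two possible sets $K_{t+1}$ cover $K_t$ and overlap in $W$, so their average volume is at most $\frac56\operatorname{vol}K_t$.

If $H_t$ counts the hits before step $t$, then $(6/5)^{H_t}\operatorname{vol}K_t$ is a nonnegative supermartingale. At each hit, $\operatorname{vol}K_t\ge(2\tau)^m$. By the maximal inequality, more than $j$ hits occur with probability at most $\min\{1,(5/6)^j(2/\tau)^m\}$. Summing over $j$ proves the lemma. ∎

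Lemma 3 alone would cost a logarithmic factor on cubes where $y_t$ is steep. The next lemma shows that such cubes are rare over the entire path.

Fix a dyadic number $\rho\le1$, and put $\delta=\rho^\beta$ and $N=\rho^{-k}$. Divide $I$ into $N$ closed *$\rho$-cubes* of side $\rho$. Call step $t$ *narrow* if $|y_t|\le\delta$ on $S_t$. For $\Lambda\ge1$, a $\rho$-cube $Q$ is *$\Lambda$-steep* at step $t$ if the step is narrow, $Q$ meets $S_t$, and $\sup_Q|y_t|\ge\Lambda\delta$.

**Lemma 4.** *On every path, at most $CN\Lambda^{-1/\beta^2}$ of the $\rho$-cubes are ever $\Lambda$-steep.*

*Proof.* We may assume that $\Lambda$ exceeds a large constant, since the bound is otherwise trivial. We may also assume $\Lambda\delta\le1$, since otherwise no cube is steep. Choose a dyadic $a$ with $a/\rho\le\Lambda^{1/\beta}<2a/\rho$. Then $\rho\le a\le1$ and $a^\beta\le\Lambda\delta$.

Fix a grid cube $P$ of side $a$, and let $t$ be the first step at which some $\rho$-cube $Q\subseteq P$ is $\Lambda$-steep. Let $p$ be the Taylor polynomial of $y_t$ on $P$, and put $Y=\sup_P|p|$.

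On $Q$, the function $|y_t|$ takes a value at most $\delta$ and a value at least $\Lambda\delta$. So $\|\nabla y_t\|\ge c\Lambda\delta/\rho$ somewhere in $Q$. The gradient error in (F1) is at most $C\Lambda\delta/a$, which is less than half of this because $a/\rho$ is large. By (F2),

$$Y\ge c\Lambda\delta\,a/\rho .$$

On $S_t\cap P$ we have $|p|\le\delta+Ca^\beta\le CY\rho/a$. By the gradient bound in (F2), the same bound, with a larger $C$, holds throughout every $\rho$-cube of $P$ that meets $S_t$. By (F3), these cubes fill at most a fraction $C(\rho/a)^{1/\beta}\le C\Lambda^{-1/\beta^2}$ of $P$.

Since the sets $S_t$ decrease, these cubes include every $\rho$-cube of $P$ that is ever $\Lambda$-steep. Summing over $P$ finishes the proof. ∎

For $\Gamma\ge1$, a *$\Gamma$-step* is a narrow step at which $|y_t|\ge\delta/\Gamma$ at some point of $S_t$. It is a *$(\Gamma,\Lambda)$-step* if some such point lies in a $\rho$-cube $Q$ with $\sup_Q|y_t|\ge\Lambda\delta$.

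**Lemma 5.** *The expected number of $(\Gamma,\Lambda)$-steps is at most $CN\Gamma^{k+1}\Lambda^{-1/(2\beta^2)}$. The expected number of $\Gamma$-steps is at most $CN\Gamma^{k+1}$.*

*Proof.* Divide each $\rho$-cube into $O(\Gamma^k)$ subcubes small enough for Lemma 3 with $r=\delta/\Gamma$.

Fix $\Lambda'\ge1$ and a $\rho$-cube $Q$. Consider the $\Gamma$-steps witnessed by a point of $Q$ for which $\Lambda'\delta\le\sup_Q|y_t|<2\Lambda'\delta$. Each of them hits a subcube of $Q$, with $B=2\Lambda'\Gamma$. None occurs before $Q$ first becomes $\Lambda'$-steep. We apply Lemma 3 from that node and sum over $Q$. By Lemma 4, the expected total is at most

$$C\Gamma^k\log(4\Lambda'\Gamma)\sum_Q\Pr[Q\text{ is ever }\Lambda'\text{-steep}]\le CN\Gamma^k(\Lambda')^{-1/\beta^2}\log(4\Lambda'\Gamma).$$

Summing over $\Lambda'=\Lambda,2\Lambda,4\Lambda,\dots$ proves the first bound.

A $\Gamma$-step that is not a $(\Gamma,1)$-step hits some subcube with $B=\Gamma$. Such steps add $O(N\Gamma^k\log(2\Gamma))$ in expectation, which proves the second bound. ∎

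*Completing the proof.* Choose the largest dyadic $\rho$ with $\rho^{k+2\beta}\le\sigma^2$. Then

$$\delta^2/N\le\sigma^2,\qquad N\le2^k\sigma^{-2k/(k+2\beta)}.$$

It suffices to show that the expected number of steps with variance at least $\sigma^2$ is $O(N)$.

If a step is not narrow, there is a dyadic $\rho'\in(\rho,1]$ with $(\rho'/2)^\beta<\max_{S_t}|y_t|\le(\rho')^\beta$. It is then a $2^\beta$-step at scale $\rho'$. By Lemma 5, the expected number of such steps is at most $\sum_{\rho'>\rho}C(\rho')^{-k}=O(N)$.

Now consider a narrow step with variance at least $\sigma^2$. We have

$$\frac{\delta^2}N\le\int y_t^2\,d\mu_t\le\sum_{\Gamma=2,4,8,\dots}\frac{4\delta^2}{\Gamma^2}\,\mu_t\{|y_t|\ge\delta/\Gamma\}.$$

Since $\sum_\Gamma1/\Gamma=1$, some $\Gamma\in\{2,4,8,\dots\}$ satisfies

$$\mu_t\{|y_t|\ge\delta/\Gamma\}\ge\frac{\Gamma}{4N}. \tag{4}$$

Fix $\Gamma$ and put $\Lambda=\Gamma^{2\beta^2(k+2)}$. By Lemma 5, the expected number of $(\Gamma,\Lambda)$-steps is $O(N/\Gamma)$.

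Consider any other narrow step satisfying (4). Every $\rho$-cube containing a point of $S_t$ with $|y_t|\ge\delta/\Gamma$ has $|y_t|<\Lambda\delta$ throughout. By (F1) and (F2), $\|\nabla y_t\|\le C\Lambda\delta/\rho$ on such a cube.

Subdivide all $\rho$-cubes, independently of the step, into $O((\Lambda\Gamma)^k)$ equal cubical pieces. Take the pieces small enough that this gradient bound makes $y_t$ vary by less than $\delta/\Gamma$ on a piece. By (4), the pieces on which $y_t$ has a constant nonzero sign have total mass at least $\Gamma/(4N)$.

The number of pieces is $M\le CN\Gamma^\gamma$, where $\gamma=k(1+2\beta^2(k+2))$. Apply Lemma 2 with $\alpha=(\gamma+\frac12)/(\gamma+1)$. The expected number of these steps is at most

$$C(N\Gamma^\gamma)^{1-\alpha}(4N/\Gamma)^\alpha=O(N\Gamma^{-1/2}).$$

The bounds $O(N/\Gamma)$ and $O(N\Gamma^{-1/2})$ sum to $O(N)$ over $\Gamma=2,4,8,\dots$. ∎

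### E. Proof of Corollary 1

(a) Rescale the patch as in Section D, and rescale $\varepsilon$ accordingly. The patch can be covered by $M=O(\varepsilon^{-k/2})$ balls of radius $\sqrt\varepsilon/2$. It therefore lies within that distance of the span of their centers. Every node consequently satisfies

$$\operatorname{tr}\operatorname{Cov}\le M\lambda_1+\varepsilon/4 .$$

A node whose trace exceeds $\varepsilon/2$ thus cuts along a direction of variance at least $\sigma^2=\varepsilon/(4MK)$.

Suppose that $E_T>\varepsilon$. Then $E_t>\varepsilon$ for every $t\le T$. All traces are at most $1$, so at each of these depths the trace exceeds $\varepsilon/2$ with probability at least $\varepsilon/2$. Theorem 3 gives

$$\frac{\varepsilon T}2\le C\Big(\frac{4MK}{\varepsilon}\Big)^{k/(k+2\beta)},$$

so $T=O(K^{k/(k+2\beta)})$.

(b) Lemma 1(a) allows $K=D$ in part (a). For the lower bound, Theorem 1 with $\eta=1/2$ gives $E_t\ge k/24>\varepsilon$ for all $t\le cD^{k/(k+2\beta)}$. ∎
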